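# The rate of asymptotic equivalence of a stationary Gaussian sample and its Whittle approximation

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62B15, 62M15, 62G20.
*Key words and phrases.* Stationary Gaussian process, spectral density, Whittle approximation, Le Cam's distance, rate of convergence.

**Abstract.** A sample of size $n$ from a stationary Gaussian process, with spectral density of Sobolev smoothness $\beta>1/2$, is known to be asymptotically equivalent to its periodic (Whittle) approximation. We determine the order of the Le Cam distance. It is $n^{1/2-\beta}$ for $\beta<1$ and $n^{-(4\beta-1)/(4\beta+2)}$ for $\beta>1$. For $\beta=1$ it is $n^{-1/2}$ up to a factor $\sqrt{\log n}$.

## 1 Introduction and main results

Frequency domain methods usually treat the Fourier coefficients of a time series as independent. This paper measures the decision theoretic error of doing so. Let $y(1),\dots,y(n)$ be a sample from a real centered stationary Gaussian process with covariances $\gamma_k$ and spectral density

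$$f(\lambda)=\sum_{k\in\mathbf Z}\gamma_k e^{\mathrm ik\lambda}$$

(we drop the factor $1/2\pi$). Its law is $\mathbf P_f=\mathcal N(0,(\gamma_{j-k}))$. The approximation of Whittle (1953) is the centered Gaussian law $\tilde{\mathbf P}_f$ whose covariance matrix has eigenvectors $n^{-1/2}(e^{\mathrm it\lambda})_{t=1}^n$ and eigenvalues $f(\lambda)$. Here $\lambda$ runs over the $n$ solutions of $e^{\mathrm in\lambda}=\sigma$ in $(-\pi,\pi]$. The usual Fourier grid has $\sigma=1$, while Golubev and Nussbaum (1998) take $\sigma=(-1)^{n+1}$. Our results hold for either sign.

Fix $\beta>1/2$, $0<m<M$ and $Q>0$. Let $\Sigma_\beta$ be the class of even functions with

$$m\le f\le M,\qquad \sum_{k\ge1}k^{2\beta}\gamma_k^2\le Q,$$

and put $\mathcal E^n=(\mathbf P_f,\ f\in\Sigma_\beta)$ and $\tilde{\mathcal E}^n=(\tilde{\mathbf P}_f,\ f\in\Sigma_\beta)$.

**Definition 1** A Markov kernel $\mathsf K$ carries $P$ to $P'$ with *error* $\|\mathsf KP-P'\|_{TV}$. For experiments $\mathcal E=(P_f)$ and $\mathcal F=(P'_f)$, the deficiency is $\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_f\|\mathsf KP_f-P_f'\|_{TV}$. The distance $\Delta(\mathcal E,\mathcal F)$ is the larger of the two deficiencies.

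Theorem 1 of Golubev and Nussbaum (1998) states that the two experiments are asymptotically equivalent on shrinking neighbourhoods. Golubev, Nussbaum and Zhou (2010) proved global equivalence for $\beta>1/2$. Butucea, Meister and Rohde (2024) extended the theory to locally stationary processes. These theorems do not give the order of the distance. The Hellinger bound in Lemma 1 of Golubev and Nussbaum, evaluated at the estimation rate, is of order $n^{-(2\beta-1)/(4\beta+2)}$. Ray and Schmidt-Hieber (2018) showed that this is the exact distance between density estimation and white noise, for Hölder smoothness $1/2<\beta\le1$ and densities bounded away from zero.

The Whittle approximation turns out to be more accurate than this by a power of $n$, for every $\beta>1/2$. Put

$$r_n=\begin{cases}n^{1/2-\beta},&1/2<\beta\le1,\\ n^{-(4\beta-1)/(4\beta+2)},&\beta\ge1.\end{cases}$$

**Theorem 1** *There is $C=C(\beta,m,M,Q)$ such that, for $n\ge 2$,*

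$$\Delta(\mathcal E^n,\tilde{\mathcal E}^n)\le Cr_n\quad(\beta\ne1),\qquad \Delta(\mathcal E^n,\tilde{\mathcal E}^n)\le Cr_n\sqrt{\log n}\quad(\beta=1).$$

**Theorem 2** *For every $\beta>1/2$ there is $c=c(\beta,m,M,Q)>0$ such that, for large $n$,*

$$\delta(\mathcal E^n,\tilde{\mathcal E}^n)\ge c\,r_n,\qquad \delta(\tilde{\mathcal E}^n,\mathcal E^n)\ge c\,n^{1/2-\beta}.$$

Thus the distance has exact order $r_n$ for all $\beta\neq1$. For $\beta=2$, for example, it is $n^{-7/10}$ rather than $n^{-3/10}$. For $\beta>1$ it is $o(n^{-1/2})$, and the exponent tends to $-1$ as $\beta\to\infty$. We leave open whether the logarithm at $\beta=1$ is needed, and the order of the one-sided deficiency $\delta(\tilde{\mathcal E}^n,\mathcal E^n)$ for $\beta\ge1$.

**Remark 1** Golubev, Nussbaum and Zhou (2010) state their theorem for independent normal variables whose variances are the averages of $f$ over $n$ equal cells. Theorem 1 and the first bound of Theorem 2 also hold for that experiment; see the end of Section 5.

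**Remark 2** With the effective dimension $K=\lfloor n^{1/(2\beta+1)}\rfloor$ we have

$$r_n\asymp n^{1/2-\beta}+\sqrt K\cdot K/n. \tag{1}$$

The first term is due to aliasing. The second arises because the sample contains only $n-k$ pairs at lag $k$, so about $K$ coordinates each lose a fraction of order $K/n$ of their information. Compare the value of additional observations in Mammen (1986) and Axelrod et al. (2024).

The upper bound has three steps. A randomized rotation splits independent periodic samples off both experiments (Section 2). One of these samples absorbs the boundary effect, provided the model is an exponential family (Section 3). Two others are used to make it one (Section 4). Localization by an independent pilot estimator follows Nussbaum (1996). Other borrowed ideas are credited where they occur.

Throughout, $n$ is large, and constants in $\lesssim$ and $\asymp$ depend only on $\beta,m,M,Q$. We write $|x|$ for the norm of a vector, and $\|A\|$, $\|A\|_F$ for the operator and Frobenius norms. An even function is expanded as $h=\sum_{k\ge0} h[k]\phi_k$, where $\phi_0=1$ and $\phi_k=\sqrt2\cos k\lambda$. Put

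$$\|h\|_2^2=\sum h[k]^2,\qquad |h|_s^2=\sum(1+k)^{2s}h[k]^2,\qquad |h|_W=\sum|h[k]|.$$

The symbols $h_{<l}$, $h_{\ge l}$ and so on denote parts of this series.

## 2 The splitting of the sample

For $y\sim\mathcal N(0,\Gamma)$ and a square matrix $A$,

$$\mathbf E\,y^\top Ay=\operatorname{tr}A\Gamma,\qquad \operatorname{Var}(y^\top Ay)\le2\|\Gamma\|^2\|A\|_F^2. \tag{2}$$

We also use that the $L_1$, $L_2$ and $L_4$ norms of a centered Gaussian quadratic form are comparable.

**Lemma 1** *Let the spectrum of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. Let $D$ be a random symmetric matrix with finitely many values and $\Gamma+D>0$. Then*

$$\|\mathbf E\,\mathcal N(0,\Gamma+D)-\mathcal N(0,\Gamma)\|_{TV}\lesssim\|\mathbf ED\|_F+\max\|D\|_F^2 .$$

*For nonrandom $D$ the distance is $\lesssim\|D\|_F$, and it is $\asymp\|D\|_F$ when this norm is small.*

**Proof.** We may assume that $\max\|D\|_F$ is small. Let $p_t$ be the density of $\mathcal N(0,\Gamma_t)$, where $\Gamma_t=\Gamma+tD$. Then $\partial_t\log p_t$ is a centered quadratic form with variance $\frac12\operatorname{tr}[(\Gamma_t^{-1}D)^2]\asymp\|D\|_F^2$, and

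$$\partial_t^2\log p_t(x)=\tfrac12\operatorname{tr}[(\Gamma_t^{-1}D)^2]-|\Gamma_t^{-1/2}D\Gamma_t^{-1}x|^2 .$$

Hence $\|p_1-p_0-\dot p_0\|_{L_1}\lesssim\|D\|_F^2$. Since $\dot p_0$ is linear in $D$ and $\|\dot p_0\|_{L_1}\asymp\|D\|_F$, all claims follow. ■

The bound for nonrandom $D$ applies equally to a perturbation of the precision matrix $\Gamma^{-1}$.

For a matrix $S$ with $\|S\|\le1$ put

$$\Gamma_S(h)=h[0]I+2^{-1/2}\sum_{k\ge1}h[k]\,\big(S^k+(S^\top)^k\big).$$

For $\sigma\in\{0,1,-1\}$ define the shift $S_n^\sigma$ by $e_t\mapsto e_{t+1}$ for $t<n$ and $e_n\mapsto\sigma e_1$. Write $\Gamma_n^\sigma$ for the corresponding $\Gamma_S$, and let $\mathcal E^n_\sigma=(\mathcal N(0,\Gamma_n^\sigma(f)),\ f\in\Sigma_\beta)$. Then $\mathcal E^n_0=\mathcal E^n$, and $\sigma=\pm1$ gives $\tilde{\mathcal E}^n$. All these covariance matrices have spectrum in $[m,M]$.

For $N\asymp L\asymp n$,

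$$\|\Gamma_N^\sigma(h_{<L})\|_F\lesssim\sqrt n\,\|h\|_2,\qquad \|\Gamma_N^\sigma(h_{\ge L})\|_F\lesssim n^{1/2-\beta}|h|_\beta. \tag{3}$$

Indeed, a given entry of $(S_N^\sigma)^k$ is nonzero for at most one residue of $k$ modulo $N$. So the first bound holds for each block $pL\le k<(p+1)L$. The second follows by summing over $p\ge1$ with the Cauchy–Schwarz inequality.

The next construction resembles the smooth periodization of Wickerhauser (1993). The additional device is a random angle of mean zero, which cancels the first order error.

**Lemma 2** *For $n/20\le\ell<n/2$ and $\sigma\in\{0,1,-1\}$,*

$$\Delta\big(\mathcal E^n_\sigma,\ \mathcal E_\sigma^{n-\ell}\otimes\mathcal E^\ell_{-1}\big)\lesssim n^{-1}+n^{1/2-\beta}.$$

**Proof.** Let $S=S_n^\sigma$. For $1\le s\le\ell$ put $\Omega_s=e_{s+\ell}e_s^\top-e_se_{s+\ell}^\top$, and let $\Omega=\sum_s\Omega_s$. The $\Omega_s$ commute, $\|\Omega\|=1$, and $\Omega_{s+1}S=S\Omega_s$ for $s<\ell$.

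Let $\alpha=\pi/2$ with probability $3/4$ and $\alpha=-3\pi/2$ otherwise, so that $\mathbf E\alpha=0$. The matrix $S'=Se^{\alpha\Omega_\ell}$ is not random. It differs from $S$ only in that $S'e_\ell=e_{2\ell+1}$ and $S'e_{2\ell}=-e_{\ell+1}$. After a permutation of coordinates it is therefore $S^\sigma_{n-\ell}\oplus S_\ell^{-1}$, where the superscripts are the signs $\sigma$ and $-1$. So $\Gamma_{S'}(f)$ is the covariance matrix of the product experiment.

For the orthogonal matrix $O=\exp\big(\sum_s\alpha(s-1)\Omega_s/\ell\big)$, the commutation relations give

$$OS'O^\top=Se^{\alpha\Omega/\ell},\qquad O^\top SO=S'e^{-\alpha\Omega/\ell}. \tag{4}$$

The two kernels multiply the data by $O^\top$ and by $O$. We treat the first, for which $D=O^\top\Gamma_S(f)O-\Gamma_{S'}(f)$; by (4), the same argument applies to the second.

Lags $k>\ell$ contribute $O(n^{1/2-\beta})$ to $\|D\|_F$, by (3). The remaining part of $D$ is $\sum_{1\le k\le\ell}\gamma_k(F_k+F_k^\top)$, where $F_k=(S'e^{-\alpha\Omega/\ell})^k-S'^k$. The first two derivatives of $x\mapsto(S'e^{x\Omega})^k$ have norms at most $k$ and $k^2$. Hence

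$$\|F_k\|\lesssim k/n,\qquad\|\mathbf EF_k\|\lesssim k^2/n^2 .$$

Each of $S$, $S'$ and the matrices in (4) raises the index of a basis vector by one modulo $\ell$, except in the step from $n$ to $1$. Since $n>2\ell$, that step occurs at most once in $k\le\ell$ steps. So the entry $(s,t)$ of $F_k$ vanishes unless $s-t\equiv k$ or $k-n$ modulo $\ell$. Each entry is thus nonzero for at most two values of $k$, and

$$\|D\|_F^2\lesssim n^{-1}\sum_{k\le\ell}k^2\gamma_k^2+n^{1-2\beta}\lesssim n^{-1}+n^{1-2\beta},$$

$$\|\mathbf ED\|_F^2\lesssim n^{-3}\sum_{k\le\ell}k^4\gamma_k^2+n^{1-2\beta}\lesssim n^{-3}+n^{1-2\beta}.$$

Lemma 1 completes the proof. ■

## 3 The boundary term in an exponential family

We compare exponential families by coupling their likelihood processes, as in Le Cam and Yang (1990). The coupling moves the sufficient statistic with its conditional mean velocity, a construction also used for sampling by Albergo and Vanden-Eijnden (2023).

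We need the superposition principle (Ambrosio, Gigli and Savaré (2008), Theorem 8.2.1). Let $\rho_t$, $t\in[0,1]$, be a weakly continuous family of probability measures on $\mathbf R^J$. Suppose that $\partial_t\rho_t+\operatorname{div}(w_t\rho_t)=0$ in the sense of distributions, for a Borel field $w$ with $\int_0^1\!\int|w_t|^2d\rho_t\,dt<\infty$. Then there is a process with absolutely continuous paths such that $Z_t\sim\rho_t$ for all $t$ and $\dot Z_t=w_t(Z_t)$ for almost all $t$.

**Lemma 3** *Let $\mu$ be a probability measure on a Euclidean space with all moments finite. Let $U_t$, $t\in[0,1]$, be $\mathbf R^J$-valued quadratic polynomials whose coefficients are $C^1$ in $t$. For $\theta$ with $\sup_t\int e^{-2\theta\cdot U_t}d\mu<\infty$, define probability measures $dP_{t,\theta}=e^{-\theta\cdot U_t-\psi_t(\theta)}d\mu$. There are kernels, independent of $\theta$, that carry $P_{0,\theta}$ to $P_{1,\theta}$ and back with error at most*

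$$\int_0^1\operatorname{Var}^{1/2}_{t,\theta}\big(\mathbf E_{t,\theta}[\theta\cdot\dot U_t\mid U_t]\big)\,dt .$$

**Proof.** Let $w_t(U_t)=\mathbf E_\mu[\dot U_t\mid U_t]$, chosen jointly measurable. This is also the conditional expectation under $P_{t,\theta}$. By the chain rule, the laws $\rho_t$ of $U_t$ under $\mu$ satisfy the continuity equation with this field. Jensen's inequality gives the integrability condition.

Take $Z_t$ as above and put $\Lambda_t=e^{-\theta\cdot Z_t-\psi_t(\theta)}$. Since $\dot\psi_t=-\mathbf E_{t,\theta}\,\theta\cdot\dot U_t$,

$$\mathbf E|\Lambda_1-\Lambda_0|\le\int_0^1\mathbf E_{t,\theta}\big|\theta\cdot w_t(U_t)-\mathbf E_{t,\theta}\,\theta\cdot\dot U_t\big|\,dt .$$

Given data $x$, draw $Z_1$ from its conditional law given $Z_0=U_0(x)$, and then draw from $\mu(\,\cdot\mid U_1=Z_1)$. If $x\sim P_{0,\theta}$, the pair $(Z_0,Z_1)$ has density $\Lambda_0$ relative to the coupling. With density $\Lambda_1$ instead, the output would have law $P_{1,\theta}$. So the error is at most $\mathbf E|\Lambda_1-\Lambda_0|$. The reverse kernel is obtained symmetrically. ■

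Now let $N\asymp J\asymp n$ and $\sigma=\pm1$. Let $v_\lambda=N^{-1/2}(e^{\mathrm it\lambda})_{t=1}^N$, where $e^{\mathrm iN\lambda}=\sigma$. Divide $[0,\pi]$ into $J$ equal cells with midpoints $\omega_j$. Let $\Pi_j$ be the projection onto the span of the $v_\lambda$ with $|\lambda|$ in cell $j$. These projections are real, have bounded rank and sum to $I$.

Let $\mathcal P$ be the space of cosine polynomials of degree less than $J$. We identify it with $\mathbf R^J$ through $h_j=h(\omega_j)$. The $J^{-1/2}\phi_k$ then form an orthonormal basis of $\mathbf R^J$. Put $\Pi(h)=\sum_j h_j\Pi_j$. On cell $j$ we have $|h(\lambda)-h_j|^2\le(\pi/J)\int_{\rm cell}h'^2$, so

$$\|\Gamma_N^\sigma(h)-\Pi(h)\|_F\lesssim n^{-1/2}|h|_1 . \tag{5}$$

For dyadic $L=1,2,4,\dots\le J$, let $h^L$ be the part of $h$ with $L\le k+1<2L$. Put

$$\varepsilon(h)=\sum_L\sqrt L\,\|h^L\|_2,\qquad\kappa_L=\sqrt{L/n}+n^{1/2-\beta}.$$

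Then $\|h\|_\infty$, $|h|_W$ and $|h|_{1/2}$ are all $\lesssim\varepsilon(h)$.

A matrix concentrated near the ends of the sample is spread out in the Fourier basis. We measure this by

$$|A|_c=\max_\lambda\max(|Av_\lambda|,|A^\top v_\lambda|),\qquad|A|_d^2=\sum_\lambda|v_\lambda^*Av_\lambda|^2,$$

$$\|A\|_{(L)}=\|A\|_F+\kappa_L^{-1}\big(|A|_c+|A|_d\big).$$

Finally, let $\mathbf G_\theta$ be the law of independent gamma variables $G_1,\dots,G_J$ with shape $5$ and rates $1+\theta_j$.

**Lemma 4** *Let $B$ map $\mathcal P$ linearly into the real symmetric $N\times N$ matrices. Suppose that for some $b\ge1$, all $k<J$ and all $L$,*

$$\|B(\phi_k)\|\le b,\qquad\|B(h)\|_{(L)}\le b\sqrt L\,\|h\|_2\quad\text{if }\deg h<2L. \tag{6}$$

*Then there are kernels in both directions, independent of $\theta\in\mathcal P$, between*

$$\mathcal N\big(0,(I+\Pi(\theta)+B(\theta))^{-1}\big)\otimes\mathbf G_\theta\quad\text{and}\quad\mathcal N\big(0,(I+\Pi(\theta))^{-1}\big)\otimes\mathbf G_\theta .$$

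*Their errors are $\lesssim b^2\sum_L\kappa_L\sqrt L\,\|\theta^L\|_2$ whenever $b\,\varepsilon(\theta)\le c_1$, where $c_1>0$ is a small absolute constant.*

**Proof.** We remove the blocks $B(\theta^L)$ one at a time, starting with the largest $L$. At stage $L$ and time $t\in[0,1]$ put

$$B^t(h)=B\Big(\sum_{L'<L}h^{L'}+th^L\Big)=\sum_jh_jB_j,\qquad U_{t,j}=G_j+\tfrac12y^\top(\Pi_j+B_j)y .$$

Apply Lemma 3 with $\mu=\mathcal N(0,I)\otimes\mathbf G_0$. Under $P_{t,\theta}$ the vector $y$ has covariance $\Gamma=(I+\Pi(\theta)+B^t(\theta))^{-1}$ and is independent of $G\sim\mathbf G_\theta$. We have $\|B^t(\theta)\|\le b\,\varepsilon(\theta)$. So for small $c_1$ the integrability condition holds and $\|\Gamma\|\le2$. Moreover $\theta\cdot\dot U_t=\frac12y^\top Dy$ with $D=B(\theta^L)$. By (6), it suffices to prove

$$\operatorname{Var}^{1/2}\big(\mathbf E[y^\top Dy\mid U_t]\big)\lesssim b\,\kappa_L\|D\|_{(L)}. \tag{7}$$

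We first record two consequences of (6). Summation over $L'\le L$ gives

$$\max_l\|B^t(\theta)\Pi_l\|_F\lesssim\kappa_L\,b\,\varepsilon(\theta)\lesssim\kappa_L. \tag{8}$$

Next, passing to the basis $J^{-1/2}\phi_k$ and using (2), we have for every matrix $Y$

$$\sum_j\mathbf E(y^\top B_jYy)^2\lesssim\frac1J\sum_{k<2L}\Big[\big(\operatorname{tr}B^t(\phi_k)Y\Gamma\big)^2+\|B^t(\phi_k)Y\|_F^2\Big]\lesssim\frac{b^2L}n\|Y\|_F^2. \tag{9}$$

Here the sum of squared traces equals $\sup_{\|h\|_2=1}(\operatorname{tr}B^t(h)Y\Gamma)^2$, which is at most $b^2L\|Y\Gamma\|_F^2$.

For a fixed matrix $X$, consider the vector field with components

$$\mathbf v_y=\Pi(G)Xy,\qquad\mathbf v_{G_j}=-y^\top(\Pi_j+B_j)\Pi(G)Xy .$$

It leaves every $U_{t,j}$ constant. Put $\hat\theta_j=4/G_j-1$, the logarithmic derivative of the density of $G_j$ under $\mu$. The divergence of the field relative to $\mu$ is

$$\begin{aligned}\operatorname{div}_\mu\mathbf v&=\operatorname{div}_y\mathbf v_y-y\cdot\mathbf v_y+\sum_j(\partial_{G_j}+\hat\theta_j)\mathbf v_{G_j}\\&=\operatorname{tr}\Pi(G)X-y^\top\Big[5I+B^t(\hat\theta)\Pi(G)+\sum_jB_j\Pi_j\Big]Xy .\end{aligned}$$

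Integrate by parts against $\varphi(U_t)e^{-\theta\cdot U_t}$ with $\varphi\in C_c^\infty$. There are no boundary terms, since the gamma density vanishes at zero. This gives $\mathbf E[\operatorname{div}_\mu\mathbf v\mid U_t]=0$.

Write $\hat\theta=\theta+\zeta$ and $G=\bar G+g$, where $\bar G_j=5/(1+\theta_j)$. The pairs $(\zeta_j,g_j)$ are independent and centered, have bounded fourth moments, and satisfy $\mathbf E\zeta_jg_j=-1$. Note that $5I+B^t(\theta)\Pi(\bar G)=\Gamma^{-1}\Pi(\bar G)$. The choice $X=\Pi(\bar G)^{-1}\Gamma D$ therefore yields

$$y^\top Dy-\operatorname{tr}\Gamma D=-\operatorname{div}_\mu\mathbf v+R_1-R_2-R_3-R_4,$$

where

$$R_1=\sum_lg_l\operatorname{tr}\Pi_lX,\qquad R_2=\sum_lg_l\,y^\top B^t(\theta)\Pi_lXy,$$

$$R_3=\sum_j\zeta_j\,y^\top B_j\Gamma Dy,\qquad R_4=\sum_{j,l}\big(\zeta_jg_l+\mathbf 1_{j=l}\big)\,y^\top B_j\Pi_lXy .$$

Since $5X=D-B^t(\theta)\Gamma D$, the bound (8) gives $\mathbf ER_1^2\lesssim|D|_d^2+\kappa_L^2\|D\|_F^2$. By (2) and (8),

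$$\mathbf ER_2^2\lesssim\sum_l\|B^t(\theta)\Pi_l\|_F^2\,\|\Pi_lX\|_F^2\lesssim\kappa_L^2\|D\|_F^2 .$$

The coefficients $\zeta_jg_l+\mathbf 1_{j=l}$ have bounded second moments, and are orthogonal for different sets $\{j,l\}$. So (9), with $Y=\Gamma D$ and $Y=\Pi_lX$, gives $\mathbf ER_3^2+\mathbf ER_4^2\lesssim b^2(L/n)\|D\|_F^2$. This proves (7). ■

## 4 The local experiment

From now on $J=\lfloor n/100\rfloor$, $\ell=10J$ and $N=n-3\ell$. Write $T=\Gamma_N^0$ and $\tilde T=\Gamma_N^\sigma$. Let $f_0$ be a cosine polynomial with

$$\deg f_0\le K,\qquad m/2\le f_0\le2M,\qquad|f_0|_\beta\lesssim1, \tag{10}$$

and put $T_0=T(f_0)$. For $x\in\mathbf C^N$ let $p_x(\lambda)=\sum_tx_te^{\mathrm it\lambda}$. The map $Vx=\sqrt{f_0}\,p_{T_0^{-1/2}x}$ is an isometry into $L_2(d\lambda/2\pi)$. With $h$ acting by multiplication, define

$$\hat T(h)=V^*hV=T_0^{-1/2}T(f_0h)T_0^{-1/2},\qquad H(h)=(I-VV^*)hV .$$

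Then

$$|H(h)x|\le\sqrt{2M}\,\min_{z\in\mathbf C^N}\big\|h\,p_{T_0^{-1/2}x}-p_z\big\|_2. \tag{11}$$

Multiplication by $e^{\pm\mathrm ik\lambda}$ moves at most $k$ of the frequencies $1,\dots,N$ out of that range. Hence

$$\|H(h)\|\le\|h\|_\infty,\qquad\|H(h)\|_F\lesssim|h|_{1/2}. \tag{12}$$

If $\|\theta\|_\infty\le1/2$, the Schur complement formula for the operator $1+\theta$ gives

$$\hat T\big(1/(1+\theta)\big)^{-1}=I+\hat T(\theta)-H(\theta)^*\mathsf C^{-1}H(\theta). \tag{13}$$

Here $\mathsf C$ is the compression of $1+\theta$ to the orthogonal complement of the range of $V$, so $\|\mathsf C^{-1}-I\|\le2\|\theta\|_\infty$.

Dropping the nonlinear term would give an exponential family, in the spirit of Butucea, Meister and Rohde (2024). That is too crude here. Instead we estimate the factor of lower frequency in each product, as in the paraproduct of Bony (1981). Define the real symmetric matrices

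$$q(g,h)=\tfrac12\big(H(g)^*H(h)+H(h)^*H(g)\big),\qquad\Phi(u,h)=\sum_{l<\sqrt n}u[l]\,q(\phi_l,\,h_{\ge l}+h_{>l}).$$

By (12) and by telescoping,

$$\|q(g,h)\|_F\lesssim\|g\|_\infty|h|_{1/2},\qquad q(\theta,\theta)=\Phi(\theta,\theta)+q(\theta_{\ge\sqrt n},\theta_{\ge\sqrt n}). \tag{14}$$

**Lemma 5** *Under (10), for every $u\in\mathcal P$ the map $B(h)=\hat T(h)-\Pi(h)-\Phi(u,h)$ satisfies (6) with $b\asymp1+|u|_W$.*

We postpone the proof to Section 6.

**Proof of Theorem 1.** Apply Lemma 2 three times to each experiment, at cost $O(r_n)$. It remains to compare a long block $\mathcal E_0^N$ with a long block $\mathcal E^N_\sigma$, each accompanied by three independent short blocks $\mathcal E^\ell_{-1}$.

*The first short block.* From its data $x$ form

$$\hat f=\ell^{-1}\sum_{k\le K}\big(x^\top\Gamma_\ell^{-1}(\phi_k)x\big)\phi_k,$$

where the superscript of $\Gamma_\ell$ is again the sign $-1$. The matrices $\ell^{-1/2}\Gamma_\ell^{-1}(\phi_k)$, $k<\ell/2$, are orthonormal. By (3), the bias of $\hat f$ has $L_2$ norm $O(K^{-\beta})$. Each coefficient has fourth central moment $O(n^{-2})$. So $\mathbf E\|\hat f-f\|_2^4\lesssim K^{-4\beta}$.

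Let $f_0$ be a point nearest to $\hat f$ in a finite $K^{-\beta}$-net of $\{g_{\le K}:g\in\Sigma_\beta\}$. Then (10) holds, and $\rho=1+K^\beta\|f_0-f\|_2$ satisfies $\mathbf E\rho^4\lesssim1$. The kernels leave this block unchanged, and we condition on it.

Put $\eta=f_0/f-1$ and $\theta=\eta_{<J}$. For $\beta>1/2$, products and reciprocals of functions bounded away from zero preserve boundedness in Sobolev norm. Hence $|\eta|_\beta\lesssim1$ and $\|\theta^L\|_2\lesssim\min(\rho K^{-\beta},L^{-\beta})$. Write

$$\varepsilon=\varepsilon(\theta),\qquad\chi=n^{-1/2}\sum_LL\|\theta^L\|_2 ,$$

and note that $n^{-1/2}|\theta|_1\lesssim\chi$. Summing geometric series gives $\varepsilon\lesssim\rho K^{1/2-\beta}$ and, for $\beta\neq1$,

$$\chi\lesssim\rho\,n^{-1/2}(K^{1-\beta}+n^{1-\beta})\asymp\rho\,r_n .$$

For $\beta=1$ the Cauchy–Schwarz inequality gives $\chi\lesssim\sqrt{\log n/n}$. Also $K^{3(1/2-\beta)}\lesssim r_n$. For $\beta\le1$ this holds because $K^3\gtrsim n$, and for $\beta\ge1$ because $r_n\asymp K^{1/2-2\beta}$. It therefore suffices to find kernels, depending on $f_0$, with conditional error

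$$\lesssim n^{1/2-\beta}+\chi+\varepsilon^3. \tag{15}$$

In bounding the error we may assume $\varepsilon\le c_1$.

*Standardization.* Multiply each remaining block by the inverse square root of its covariance matrix under $f_0$. A periodic block then has a precision matrix with eigenvalues $1+\eta(\lambda)$. By (3), (5) and Lemma 1, we may replace this matrix by $I+\Pi(\theta)$, at cost $O(n^{1/2-\beta}+\chi)$. In a short block every $\Pi_j$ has rank $10$. The statistics $G_j=\frac12|\Pi_jx|^2$ are then sufficient, with law $\mathbf G_\theta$.

The nonperiodic long block has covariance $\hat T(1/(1+\eta))$. Since $\|T(h)\|_F\le\sqrt N\|h\|_2$, replacing $\eta$ by $\theta$ costs $O(n^{1/2-\beta})$.

*The second short block.* The variables $\hat\theta_j=4/G_j-1$ are independent and unbiased for $\theta_j$, with bounded fourth moments. Hence the errors $\hat\theta[l]-\theta[l]$ are centered, have covariance matrix of norm $O(1/n)$, and have fourth moments $O(n^{-2})$. Put $u=\hat\theta_{<\sqrt n}$. Then $\mathbf E|u|_W^4\lesssim1$, and by (14)

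$$\mathbf E\|\Phi(u-\theta,\theta)\|_F^2\lesssim\frac1n\sum_l|\theta_{\ge l}|_{1/2}^2=\frac1n|\theta|_1^2\lesssim\chi^2 .$$

Both bounds persist if the coefficients of $u$ are rounded to multiples of $n^{-2}$. We do this so that only countably many kernels are involved.

The last term in (14) has Frobenius norm $\lesssim(\sqrt n)^{1-2\beta}=n^{1/2-\beta}$. Replacing $\mathsf C^{-1}$ by $I$ in (13) costs $O(\varepsilon^3)$ in that norm. Thus the precision matrix (13) differs from $I+\Pi(\theta)+B(\theta)$, with $B$ from Lemma 5, by a matrix whose expected Frobenius norm obeys (15). This block is also left unchanged, and we condition on it.

*The third short block.* Apply the kernels of Lemma 4 to the long block together with the third short block. They depend only on $f_0$ and $u$. If $b\varepsilon\le c_1$, their error is $\lesssim b^2(\chi+n^{1/2-\beta})$, and Lemma 1 accounts for the difference of precision matrices just estimated. If $b\varepsilon>c_1$, the error is at most $1\lesssim b^3\varepsilon^3$. Since $\mathbf Eb^4\lesssim1$, we obtain (15) in both directions. ■

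## 5 The lower bound

Like Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), we compare Bayes risks. We first attach a Gaussian vector to both experiments and transfer the difference in information to that vector.

Let $a\in(0,1)$ be small and fixed. In Lemmas 6 and 7, implied constants do not depend on $a$, and $n$ is large depending on $a$. Put $d=\lfloor a^4K\rfloor$. Let $\vartheta=(\vartheta_k)_{K<k\le K+d}$ have the uniform law $\nu$ on $[-a,a]^d$, and set

$$\eta=\sqrt{2/n}\sum_k\vartheta_k\phi_k,\qquad f=\frac{c_0}{1+\eta},\qquad c_0=\frac{m+M}2 .$$

Then $\|\eta\|_\infty\le2ad/\sqrt n\to0$ and $|\eta|_\beta\lesssim a$, so $f\in\Sigma_\beta$ for small $a$. We divide the data by $\sqrt{c_0}$. Put

$$v=a\sqrt{d/3},\qquad\tau=vK/(2n),$$

and note that $d\sqrt K/n\lesssim a\tau$.

In this section $T=\Gamma_n^0$ and $W=\Gamma_n^\sigma-T$. For the indices considered, the matrices $T(\phi_k)$ and $W(\phi_k)$ all have disjoint supports. Their squared Frobenius norms are $n-k$ and $k$. Let $\mu$ be the standard normal law of $(y,\xi)\in\mathbf R^{n+d}$, and define

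$$A_k=\sqrt{2/n}\,\big(T(\phi_k)+tW(\phi_k)\big),\qquad s_k=\sqrt{1-t^2k/n},\qquad U_{t,k}=\tfrac12y^\top A_ky+s_k\xi_k .$$

The $A_k$ are orthogonal, with $\|A_k\|_F^2\le2$ and $\|A_k\|\le2/\sqrt n$. Put $A=\sum_k\vartheta_kA_k$ and $\Gamma=(I+A)^{-1}$. Under the law $P_{t,\vartheta}$ of Lemma 3, $y\sim\mathcal N(0,\Gamma)$, and the variables $\xi_k^\circ=\xi_k+s_k\vartheta_k$ are independent standard normal, independent of $y$. At $t=1$ the law of $y$ is $\tilde{\mathbf P}_f$. Let $P'_\vartheta=\tilde{\mathbf P}_f\otimes\mathcal N(-\vartheta,I)$, and put

$$\delta_\nu=\inf_{\mathsf K}\int\|\mathsf KP_{1,\vartheta}-P'_\vartheta\|_{TV}\,d\nu(\vartheta).$$

**Lemma 6** $\ \delta_\nu\le\delta(\mathcal E^n,\tilde{\mathcal E}^n)+O(a\tau)$.

**Proof.** At most $3d^2$ of the mixed fourth moments of $\vartheta$ are nonzero. Hence, for any operators $F_k,F'_k$,

$$\int\Big\|\sum_k\vartheta_kF_k\sum_l\vartheta_lF'_l\Big\|_F^2\,d\nu\le3d^2\max_k\|F_k\|^2\max_l\|F'_l\|_F^2. \tag{16}$$

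Let $D=W(\eta)$. Then $\vartheta\cdot\dot U_t=\frac12y^\top Dy+\sum_k\vartheta_k\dot s_k\xi_k$, and $2s_k\dot s_k\vartheta_k=-\operatorname{tr}A_kD$. Gaussian integration by parts, first in $y$ and then in $\xi$, gives for $\varphi\in C_c^\infty$

$$\mathbf E\,(y^\top Dy-\operatorname{tr}D\Gamma)\varphi(U_t)=\sum_k\mathbf E\,\partial_k\varphi(U_t)\,y^\top A_k\Gamma Dy=\mathbf E\,\varphi(U_t)\sum_k\frac{\xi_k^\circ}{s_k}\,y^\top A_k\Gamma Dy .$$

So $\vartheta\cdot\dot U_t$, once centered, has the same conditional expectation given $U_t$ as

$$\sum_k\frac{\xi_k^\circ}{2s_k}\big(y^\top A_k\Gamma Dy-\operatorname{tr}A_kD\big).$$

By (2) and Bessel's inequality, the second moment of this sum is $\lesssim\|\Gamma D\Gamma-D\|_F^2+(d/n)\|D\|_F^2$. We have $\Gamma D\Gamma-D=-\Gamma(AD+DA+ADA)\Gamma$. By (16), the second moment therefore has $\nu$-mean $O(d^2K/n^2)$. Lemma 3 now carries $P_{1,\vartheta}$ to $P_{0,\vartheta}$ with mean error $O(a\tau)$.

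Next use (13) with $f_0=1$ and $N=n$. The precision matrix of $\mathbf P_f$ falls short of $I+T(\eta)$ by a matrix between $0$ and $2H(\eta)^*H(\eta)$. By (12) and (16), this matrix has mean Frobenius norm $O(d\sqrt K/n)$. So $P_{0,\vartheta}$ is within mean distance $O(a\tau)$ of $\mathbf P_f\otimes\mathcal N(-\vartheta,I)$. Finally apply a nearly optimal kernel from $\mathcal E^n$ to $\tilde{\mathcal E}^n$ to the first factor. ■

**Lemma 7** *If $a$ is small enough, then $\delta_\nu\ge\tau/8$ for large $n$.*

**Proof.** Take $t=1$ and drop it from the notation. Write $x=(y,\xi)$, and let $\mathbf E$ refer to the joint law $\nu(d\vartheta)P_{\vartheta}(dx)$. Put $F(U)=\log\int e^{-\vartheta\cdot U-\psi(\vartheta)}d\nu$. The logarithm of the posterior density relative to $\nu$ is

$$\mathcal I(\vartheta,x)=vX+\Psi(\vartheta)-F(U),$$

where $X=-\vartheta\cdot(U-\mathbf E_\vartheta U)/v$ and $\Psi=\vartheta\cdot\nabla\psi-\psi$. Let $z=\mathbf E\mathcal I$. We first show that

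$$\mathbf E(\mathcal I-z-vX)^2\lesssim a^4d\asymp a^2v^2. \tag{17}$$

By (2), $\nabla^2\psi=\operatorname{Cov}_\vartheta U$ has bounded norm. Hence $\Psi\lesssim a^2d$ and $|\nabla\Psi|^2\lesssim a^2d$. The Poincaré inequality on the cube, whose constant is at most $a^2$, gives $\operatorname{Var}\Psi\lesssim a^4d$.

The gradient of $F$ is $-\bar\vartheta$, where $\bar\vartheta$ is the posterior mean. We have $\int e^{h\cdot\vartheta}d\nu\le e^{a^2|h|^2/2}$. The entropy inequality with $h=\bar\vartheta/a^2$ therefore gives $|\bar\vartheta|^2\le2a^2\mathbf E[\mathcal I\mid x]$. Since $\mathbf EF$ is a Kullback–Leibler divergence, $\mathbf E\mathcal I\le\mathbf E\Psi$. Thus $\mathbf E|\bar\vartheta|^2\lesssim a^4d$.

The matrix $\mathsf M=(y^\top A_kA_ly)_{k,l}$ satisfies $\|\mathbf E_\vartheta\mathsf M\|\lesssim1$ and $\mathbf E_\vartheta\|\mathsf M-\mathbf E_\vartheta\mathsf M\|_F^2\lesssim d^2/n\to0$. Using also $|\bar\vartheta|^2\le a^2d$, we get from the Gaussian Poincaré inequality

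$$\mathbf E\operatorname{Var}_\vartheta F\lesssim\mathbf E\big(|\bar\vartheta|^2+\bar\vartheta^\top\mathsf M\bar\vartheta\big)\lesssim a^4d .$$

Finally $|\nabla_\vartheta\mathbf E_\vartheta F|^2=|\operatorname{Cov}_\vartheta(F,U)|^2\lesssim\operatorname{Var}_\vartheta F$. The inequality on the cube now gives $\operatorname{Var}F\lesssim a^4d$, and (17) follows.

Put $X'=-\vartheta\cdot\xi^\circ/v$. Since $1-s_k=(K/2n)(1+O(a^4))$ and $\tau\to0$, the formula for a Gaussian likelihood ratio gives

$$\mathbf E^{1/2}\big(dP'_\vartheta/dP_\vartheta-1-\tau X'\big)^2\lesssim a^4\tau. \tag{18}$$

We have $|\vartheta|/v\to1$ in probability, $\|A\|_F^2=2|\vartheta|^2$ and $\|A\|\to0$. By Lyapunov's theorem, applied conditionally on $\vartheta$, the pair $(X,X')$ converges in law to $(N_1+N_2,N_2)$ with independent standard normal $N_1,N_2$. As $\mathbf EX'^2=1$,

$$\mathbf E\,X'\mathbf 1\{X>0\}\to1/(2\sqrt\pi)>1/4. \tag{19}$$

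Now let $\mathsf A_x=\{\vartheta:\mathcal I(\vartheta,x)>z\}$, and define the gain

$$g(\vartheta,x)=\mathbf 1_{\mathsf A_x}(\vartheta)-e^z\nu(\mathsf A_x).$$

The subtracted term equals $\mathbf E[e^{z-\mathcal I}\mathbf 1\{\mathcal I>z\}\mid x]\in[0,1]$, so $|g|\le1$. The posterior gain

$$\int g(\vartheta,x')e^{\mathcal I(\vartheta,x)}d\nu=\int_{\mathsf A_{x'}}\big(e^{\mathcal I(\vartheta,x)}-e^z\big)d\nu$$

is largest at $x'=x$. Hence no kernel applied to $x$ increases the mean of $g$, and

$$2\delta_\nu\ge\mathbf E\,g\,\big(dP'_\vartheta/dP_\vartheta-1\big). \tag{20}$$

By (17) and the limit law of $X$, outside an event of probability $O(\sqrt a)$ we have $|\mathcal I-z-vX|\le v\sqrt a$ and $|X|>2\sqrt a$. There $\mathcal I-z$ has the sign of $X$, and its modulus is at least $v\sqrt a\to\infty$. Therefore $\mathbf E(g-\mathbf 1\{X>0\})^2\lesssim\sqrt a$. With (18)–(20) this gives

$$2\delta_\nu\ge\tau\big(1/(2\sqrt\pi)-O(a^{1/4})\big),$$

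which proves the lemma. ■

**Proof of Theorem 2.** For small fixed $a$, Lemmas 6 and 7 give $\delta(\mathcal E^n,\tilde{\mathcal E}^n)\ge\tau/16\gtrsim K^{3/2}/n$. By (1), it remains to bound both deficiencies below by a multiple of $n^{1/2-\beta}$.

If two parameters give the same law in $\mathcal E$, then $\delta(\mathcal E,\mathcal F)$ is at least half the distance between their laws in $\mathcal F$. Let $k=n+\lfloor n/4\rfloor$. The densities

$$c_0\quad\text{and}\quad c_0(1+an^{-\beta}\cos k\lambda) \tag{21}$$

give the same law in $\mathcal E^n$. The densities $c_0(1+an^{-\beta})$ and $c_0(1+\sigma an^{-\beta}\cos n\lambda)$ give the same law in $\tilde{\mathcal E}^n$. All four belong to $\Sigma_\beta$ for small $a$. For each pair, the covariance matrices in the other experiment are at Frobenius distance $\asymp n^{1/2-\beta}$. Lemma 1 completes the proof. ■

**Proof of Remark 1.** The midpoints of the $n$ cells of $[-\pi,\pi]$ form the grid with $\sigma=(-1)^{n+1}$. Averaging multiplies $\gamma_k$ by $\sin(\pi k/n)/(\pi k/n)=1+O(\min(k^2/n^2,1))$. By (3) and Lemma 1, the averaged experiment is within $O(n^{-3/2}+n^{1/2-\beta})$ of $\tilde{\mathcal E}^n$. This is always $O(r_n)$, and it is $o(r_n)$ for $\beta>1$. For $\beta\le1$ the pair (21) still gives the lower bound, because its averaging factor stays away from zero. ■

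## 6 Appendix

**Proof of Lemma 5.** The first condition in (6) follows from $\|\hat T(\phi_k)\|,\|\Pi(\phi_k)\|\le\sqrt2$ and $\|\Phi(u,\phi_k)\|\le4|u|_W$.

For the second, let $h\in\mathcal P$ have $\deg h<2L$ and $\|h\|_2=1$. Then $|h|_W,|h|_{1/2}\lesssim\sqrt L$ and $|h|_1\lesssim L$. The following rules are immediate from the definition of the norm:

- (i) $\|A\|_{(L)}\lesssim\kappa_L^{-1}\|A\|_F$.
- (ii) $\|ZA\|_{(L)},\|AZ\|_{(L)}\le\|Z\|\,\|A\|_{(L)}$ if $Z$ is real symmetric and diagonal in the basis $v_\lambda$.
- (iii) $\|A_1ZA_2\|_{(L)}\lesssim\|A_1\|_{(L)}\|Z\|\,\|A_2\|_{(L)}$ for all real matrices.

For the diagonal part of (iii), use $|v_\lambda^*A_1ZA_2v_\lambda|\le|A_1|_c\|Z\|\,|A_2v_\lambda|$. We now bound the three terms of

$$B(h)=\big(\tilde T(h)-\Pi(h)\big)+\big(\hat T(h)-\tilde T(h)\big)-\Phi(u,h).$$

*First term.* By (5) and (i), its norm is $\lesssim\kappa_L^{-1}L/\sqrt n\le\sqrt L$.

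*Second term.* Let $W=\tilde T-T$ and $\deg g<N/2$. The matrix $W(\phi_k)$ has $k$ entries of modulus $2^{-1/2}$ in each of two corners. This gives $\|W(g)\|_F\le|g|_{1/2}$. Also $v_\lambda^*W(g)v_\lambda=N^{-1}\sum_kk\,g[k]\phi_k(\lambda)$, so $|W(g)|_d\le|g|_1/\sqrt N$. By Hardy's inequality,

$$|W(g)v_\lambda|^2\lesssim\frac1N\sum_{s\ge1}\Big(\sum_{k\ge s}|g[k]|\Big)^2\le\frac4N|g|_1^2 .$$

Thus

$$\|W(g)\|_{(L)}\lesssim|g|_{1/2}+\frac{|g|_1}{\kappa_L\sqrt n}.$$

By (10), $|f_0|_W+|f_0|_{1/2}\lesssim1$ and $|f_0|_1\lesssim1+n^{1-\beta}\le\kappa_L\sqrt n$. Young's inequality gives $|f_0h|_s\lesssim|f_0|_W|h|_s+|f_0|_s|h|_W$. Hence

$$\|W(f_0)\|_{(L)}\lesssim1,\qquad\|W(f_0h)\|_{(L)}\lesssim\sqrt L .$$

Put $\tilde T_0=\tilde T(f_0)$, $W_0=W(f_0)$, $F_s=(T_0+sI)^{-1}$ and $\tilde F_s=(\tilde T_0+sI)^{-1}$. The resolvent identity reads

$$F_s-\tilde F_s=\tilde F_sW_0\tilde F_s+\tilde F_sW_0F_sW_0\tilde F_s .$$

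By (ii) and (iii), $\|F_s-\tilde F_s\|_{(L)}\lesssim(1+s)^{-2}$. Therefore

$$Y=T_0^{-1/2}-\tilde T_0^{-1/2}=\frac1\pi\int_0^\infty(F_s-\tilde F_s)\frac{ds}{\sqrt s}$$

satisfies $\|Y\|_{(L)}\lesssim1$. Now expand

$$\hat T(h)=(\tilde T_0^{-1/2}+Y)\big(\tilde T(f_0h)-W(f_0h)\big)(\tilde T_0^{-1/2}+Y).$$

The term containing neither $Y$ nor $W$ is $\tilde T(h)$. Since $\|\tilde T(f_0h)\|\lesssim\sqrt L$, rules (ii) and (iii) bound every other term by $O(\sqrt L)$.

*Third term.* We have $T_0^{-1/2}v_\lambda=f_0(\lambda)^{-1/2}v_\lambda+Yv_\lambda$ with $|Yv_\lambda|\lesssim\kappa_L$, and the entries of $v_\lambda$ have modulus $N^{-1/2}$. So (11) gives

$$|H(g)v_\lambda|\lesssim\kappa_L|g|_W\qquad\text{if }\deg g<2L. \tag{22}$$

Only indices $l<2L$ contribute to $\Phi(u,h)$. For such $l$ put $g=h_{\ge l}+h_{>l}$ and $A=H(\phi_l)^*H(g)$. By (12) and (22),

$$\|A\|_F\lesssim\sqrt L,\qquad|A|_c\lesssim\kappa_L\sqrt L,\qquad|A|_d\le\max_\lambda|H(\phi_l)v_\lambda|\;\|H(g)\|_F\lesssim\kappa_L\sqrt L .$$

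Summation over $l$ gives $\|\Phi(u,h)\|_{(L)}\lesssim|u|_W\sqrt L$. ■
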